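# On the maximality of comonotone subdifferentials and the Proximal Point Algorithm in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the proximal point algorithm PPA and of its Halpern-type variant HPPA for $\rho$-comonotone operators, $\rho<0$, rests on a range condition. For subdifferentials of convex functions this condition is automatic. We ask whether it is automatic for every comonotone Clarke subdifferential $\partial f$ of a proper lower semicontinuous function on a Hilbert space. We show that it is, and that $\partial f$ is maximal, in two cases. The first is that $f$ is locally paraconvex of order greater than $3/2$, e.g. weakly convex. The second is that $f$ is Lipschitz on bounded sets and $\partial f$ has a weakly sequentially closed graph, e.g. $f$ is locally Lipschitz on $\mathbb R^d$. We also give a continuous function on $\mathbb R^2$ for which the answer is negative. As a consequence, every expansive gradient map on a Hilbert space which is locally Hölder continuous with exponent greater than $1/2$ is surjective. In the paraconvex case we characterize comonotonicity by an inequality for function values and obtain an $O(1/n)$ residual rate for the PPA, provided that a zero exists and $\inf\gamma_n>2|\rho|$. Arbitrary $C^1$ functions in infinite dimensions are not covered.

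**Keywords:** Comonotone operators, Clarke subdifferential, maximality, expansive maps, proximal point algorithm.

**Mathematics Subject Classification (2020):** 47H05, 47J25, 49J52

## 1 Introduction

To run the Proximal Point Algorithm PPA

$$x_{n+1}:=J_{\gamma_nA}x_n,\qquad J_{\gamma A}:=(I+\gamma A)^{-1},$$

for an operator $A\subseteq H\times H$ in a Hilbert space $H$, one must know that the resolvents are defined at the iterates. If $A=\partial f$ with $f$ proper, convex and lower semicontinuous (lsc), nothing needs to be checked: by Moreau's theorem [18], $R(I+\gamma\partial f)=H$ for all $\gamma>0$.

Motivated by nonconvex functions, Kohlenbach [16] studies the PPA and its Halpern-type variant HPPA for $\rho$-comonotone operators, i.e. under the condition

$$(+)\quad \forall (x,u),(y,v)\in A\ \big(\langle x-y,u-v\rangle\ge\rho\|u-v\|^2\big)$$

with $\rho$ allowed to be negative (see also [3, 9]). The range condition is a hypothesis there, and is noted to hold when $A$ is maximal. This leaves open whether the hypothesis is needed in the motivating case:

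*Is a $\rho$-comonotone subdifferential automatically maximal?*

Moreau finds $J_{\gamma\partial f}z$ by minimizing $f+\frac1{2\gamma}\|\cdot-z\|^2$. That argument is not available here. If $\partial f$ satisfies $(+)$ and $f$ is not convex, then this function is unbounded below for every $z$ and every $\gamma>|\rho|$ (Proposition 2.4). So one has to produce a critical point of a function with no minimum, without compactness and without a given splitting into convex and concave variables.

We prove that the answer is positive for locally paraconvex functions of order greater than $3/2$. It is also positive for functions which are Lipschitz on bounded sets and whose subdifferential has a weakly sequentially closed graph (Theorem 3.3). It is negative for a continuous function of two variables (Theorem 3.5). For the two positive classes, the convergence theorems of [16] therefore hold with no range condition. For the first class we also improve the residual bound of [16] from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ (Theorem 4.3).

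Our question is equivalent to asking whether every expansive subdifferential is surjective. Nirenberg [19] asked whether a continuous expansive self-map of $H$ is onto if its range has interior points. Chang and Li [6] proved this for differentiable maps, and Ives and Preiss [15] showed that it fails in general. For gradient maps, Corollary 3.4 replaces differentiability by Hölder continuity with exponent greater than $1/2$, and needs no interior point.

The closest earlier work we know is that of Su, Zhang and Zhao [22] on functions on $\mathbb R^d$ with bi-Lipschitz gradient. They obtain surjectivity from invariance of domain, and then compute the critical point by descending on a merit function built from two Moreau envelopes. Their estimates are dimension-free, but use a Lipschitz gradient. Our first proof also uses a merit function, the gap between a function and one Moreau envelope. In our setting the function may be nonsmooth and extended-valued, and the envelope need not be differentiable. Applying Ekeland's principle to a difference in order to find two nearly equal gradients is a device found in Deville and Hájek [11]. Our second proof adapts the linking argument of Rabinowitz's saddle point theorem [20]. Surjectivity under a one-point form of $(+)$, for small $\gamma$ and under growth and further conditions, is treated in [4].

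## 2 Preparatory results

Throughout, $H\neq\{0\}$ is a real Hilbert space, $\rho<0$ and $r:=|\rho|$. Operators are identified with their graphs. A $\rho$-comonotone operator is *maximal* if it has no proper $\rho$-comonotone extension. An operator $T$ is *expansive* if $\|u-v\|\ge\|x-y\|$ for all $(x,u),(y,v)\in T$.

For a proper lsc function $f:H\to(-\infty,\infty]$ we write $\partial f$ for the Clarke subdifferential and $\partial_Pf$ for the proximal one. We use the following standard facts.

**(F1)** ([7, Chapter 2]) Fréchet subgradients, and in particular proximal ones, belong to $\partial f$. If $g$ is $C^1$, then $\partial(f+g)=\partial f+\nabla g$. If $g$ is locally Lipschitz, then $\partial(-g)=-\partial g$, and $0\in\partial f(x)+\partial g(x)$ at every local minimizer $x$ of $f+g$ with $f(x)<\infty$.

**(F2)** (Ekeland [12]) Let $g$ be proper and lsc on a closed set $K\subseteq H$, and let $g(x_0)\le\inf_Kg+\kappa\lambda<\infty$ with $\kappa,\lambda>0$. Then some $x\in K$ with $\|x-x_0\|\le\lambda$ and $g(x)\le g(x_0)$ minimizes $g+\kappa\|\cdot-x\|$ on $K$.

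**(F3)** ([8, Theorems 1.3.1, 1.5.1, 2.6.1]) Let $g$ be proper, lsc and bounded below, let $t>0$, and put $e(x):=\inf_y\{g(y)+\frac1{2t}\|y-x\|^2\}$. Then $e$ is locally Lipschitz and $\Gamma:=\{x:\partial_Pe(x)\ne\emptyset\}$ is dense. For $x\in\Gamma$ the infimum is attained at a unique point $y$, and

$$\partial_Pe(x)=\{(x-y)/t\}\subseteq\partial_Pg(y).$$

For every $x$, the set $\partial e(x)$ is the closed convex hull of the weak limits of sequences $v_k\in\partial_Pe(x_k)$ with $x_k\to x$.

**(F4)** ([8, Section 1.6]) The points of $H$ having a nearest point in a given nonempty closed set are dense in $H$.

**Lemma 2.1** ([3]). *Let $A\subseteq H\times H$ and $\gamma>r$.*

1. *$A$ is $\rho$-comonotone iff $I+2rA$ is expansive.*
2. *If $A$ is $\rho$-comonotone, $(x,u),(x',u')\in A$, $z=x+\gamma u$ and $z'=x'+\gamma u'$, then*
$$\langle z-z',u-u'\rangle\ge(\gamma-r)\|u-u'\|^2.$$
*Hence $u$ and $x=J_{\gamma A}z$ are Lipschitz functions of $z\in R(I+\gamma A)$.*
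3. *A $\rho$-comonotone $A$ is maximal iff $R(I+\gamma A)=H$.*

**Proof:** 1) follows from $\|a+2rb\|^2-\|a\|^2=4r(\langle a,b\rangle+r\|b\|^2)$. 2) is immediate from $(+)$. 3) is [3, Theorem 2.16] applied to $\gamma A$, which is $(\rho/\gamma)$-comonotone with $\rho/\gamma>-1$. □

**Definition 2.2.** *Let $f:H\to(-\infty,\infty]$ be proper and lsc.*

1. *$f$ satisfies* (P) *if every point of $H$ is the center of a closed ball $K$ for which there are $C>0$ and $\alpha\in(\frac12,1)$ with*
$$f(y)\ge f(x)+\langle u,y-x\rangle-C\|y-x\|^{1+\alpha}\qquad(x,y\in K,\ u\in\partial f(x)).\tag{1}$$
2. *$f$ satisfies* (W) *if it is real-valued and Lipschitz on bounded sets, and if $u_k\in\partial f(x_k)$, $x_k\rightharpoonup x$, $u_k\rightharpoonup u$ imply $u\in\partial f(x)$.*

**Remark 2.3.** Condition (P) is the subgradient form of local paraconvexity [21] of order $1+\alpha>3/2$. It holds for locally weakly convex functions. It also holds for $\varphi+\psi$ with $\psi$ proper, convex and lsc and $\nabla\varphi$ locally Hölder continuous with exponent greater than $1/2$.

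Condition (W) holds for all locally Lipschitz functions on $\mathbb R^d$, and for $C^1$ functions on $H$ with weakly sequentially continuous gradient. Both conditions are preserved under multiplication by positive constants and under addition of $\lambda\|\cdot\|^2+\langle z,\cdot\rangle$ with $\lambda\in\mathbb R$.

A simple nonconvex function which satisfies (P) and has a $\rho$-comonotone subdifferential is $f(a,b)=\psi(a)-\|b\|^2/(2r)$, with $\psi$ as above. Examples with no fixed convex-concave splitting are given in [22].

The next proposition, in the spirit of Ball's convexity criterion [1], shows that resolvents of nonconvex functions cannot be found by minimization.

**Proposition 2.4.** *Let $f$ be proper and lsc with $\partial f$ $\rho$-comonotone. If $f+\frac1{2\gamma_0}\|\cdot-z_0\|^2$ is bounded below for some $z_0\in H$ and $\gamma_0>r$, then $f$ is convex.*

**Proof:** Fix $\gamma\in(r,\gamma_0)$ and write $J:=J_{\gamma\partial f}$. For each $z$, the function $f+\frac1{2\gamma}\|\cdot-z\|^2$ has a finite infimum $e(z)$. By (F2) and (F1) it has a minimizing sequence $(y_k)$ with $u_k\in\partial f(y_k)$ and $y_k+\gamma u_k\to z$. By Lemma 2.1(2), $(y_k)$ is Cauchy. Its limit is a minimizer and so equals $Jz$.

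The map $Yz:=(z-Jz)/\gamma$ is Lipschitz and monotone by Lemma 2.1(2), and

$$e(z')\le e(z)+\langle Yz,z'-z\rangle+\tfrac1{2\gamma}\|z'-z\|^2\qquad(z,z'\in H).$$

Exchanging $z$ and $z'$ shows that $\nabla e=Y$. Thus $e$ is convex. For $(x,u)\in\partial f$ and $y\in H$ we get

$$f(y)+\tfrac\gamma2\|u\|^2\ge e(y+\gamma u)\ge e(x+\gamma u)+\langle u,y-x\rangle=f(x)+\tfrac\gamma2\|u\|^2+\langle u,y-x\rangle.$$

So $\partial f$ is monotone. A proper lsc function on $H$ with monotone Clarke subdifferential is convex [10]. □

## 3 Maximality of comonotone subdifferentials

We first treat expansive subdifferentials.

**Proposition 3.1.** *If $h$ satisfies* (P) *and $\partial h$ is expansive, then $R(\partial h)=H$.*

**Proof:** *Step 1: the range is closed.* The set $M:=R(\partial h)$ is nonempty, since $\partial_Ph$ has dense domain in $\operatorname{dom}h$. Let $u_k\in\partial h(x_k)$ and $u_k\to u$. By expansivity, $(x_k)$ converges to some $x$. Take $K,C,\alpha$ as in (P) at $x$. Passing to the limit in (1) and using lower semicontinuity gives

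$$h(y)\ge h(x)+\langle u,y-x\rangle-C\|y-x\|^{1+\alpha}\qquad(y\in K).$$

Choosing $y=x_k$ shows that $h(x)<\infty$. So $u$ is a Fréchet subgradient at $x$, and $u\in M$.

*Step 2: normalization.* Suppose that $M\ne H$. By (F4), some point outside $M$ has a nearest point $u_0\in M$, say $u_0\in\partial h(x_0)$. Let $K=\overline B(x_0,4\delta)$, $C$ and $\alpha$ be as in (P) at $x_0$. Moving the outside point along the segment towards $u_0$, we find $z$ with

$$0<m:=\|z-u_0\|=\operatorname{dist}(z,M)<\delta/4.$$

Subtracting $\langle z,\cdot\rangle$ from $h$ does not affect (1). We may therefore assume that $z=0$, so that

$$\|v\|\ge m=\|u_0\|\qquad(v\in M).\tag{2}$$

By (1) we have

$$h(y)\ge h(x_0)-m\|y-x_0\|-C\|y-x_0\|^{1+\alpha}\qquad(y\in K),\tag{3}$$

so $h$ is bounded below on $K$. Fix $t>0$ so small that

$$C(4Ct)^{\frac{1+\alpha}{1-\alpha}}\le tm^2,\qquad h(x_0)-\inf_Kh<\frac{4\delta^2}t,\qquad \frac1t(4Ct)^{\frac1{1-\alpha}}\le\frac{tm}4.\tag{4}$$

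The last requirement can be met because $\alpha>\frac12$. Put

$$e(x):=\inf_{y\in K}\Big\{h(y)+\frac1{2t}\|y-x\|^2\Big\}.$$

*Step 3: an almost critical point of the gap.* The function $h-e$ is lsc and nonnegative on $K$. By (3) and (4),

$$(h-e)(x_0)\le\sup_{s\ge0}\Big(ms-\frac{s^2}{4t}\Big)+\sup_{s\ge0}\Big(Cs^{1+\alpha}-\frac{s^2}{4t}\Big)\le 2tm^2.$$

Apply (F2) with $\kappa=tm/2$ and $\lambda=4m<\delta$. The resulting point $x$ satisfies $\|x-x_0\|<\delta$, so it is interior to $K$. By (F1) there are

$$u\in\partial h(x),\quad p\in\partial e(x)\quad\text{with}\quad\|u-p\|\le tm/2.\tag{5}$$

*Step 4: the envelope is almost differentiable.* Apply (F3) to the function which equals $h$ on $K$ and $\infty$ elsewhere. For $x'\in\Gamma$ with $\|x'-x_0\|<\delta$, let $y'$ be the minimizer and $v':=(x'-y')/t$.

The point $y'$ is interior to $K$. Otherwise $\|y'-x'\|\ge3\delta$, and comparison with $x_0$ would give

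$$\inf_Kh+\frac{9\delta^2}{2t}\le h(x_0)+\frac{\delta^2}{2t},$$

contrary to (4). Hence $v'\in\partial h(y')$.

Let $x'',y'',v''$ be a second such triple and $d:=\|y'-y''\|$. Adding two instances of (1) gives $\langle v'-v'',y'-y''\rangle\ge-2Cd^{1+\alpha}$. Since $t(v'-v'')=(x'-x'')-(y'-y'')$, it follows that

$$d\le\|x'-x''\|+2Ct\,d^{\alpha}.$$

So either $d\le2\|x'-x''\|$ or $d\le(4Ct)^{1/(1-\alpha)}$. In both cases (4) yields

$$\|v'-v''\|\le\frac3t\|x'-x''\|+\frac{tm}4.$$

Let $x''\to x$ and use the description of $\partial e(x)$ in (F3). As closed balls are convex and weakly closed, we obtain

$$\|v'-p\|\le\frac3t\|x'-x\|+\frac{tm}4.\tag{6}$$

*Step 5: conclusion.* By (2), $\|x'-y'\|=t\|v'\|\ge tm$. Expansivity for the pairs $(x,u)$ and $(y',v')$, together with (5) and (6), gives

$$tm-\|x'-x\|\le\|x-y'\|\le\|u-v'\|\le\frac{3tm}4+\frac3t\|x'-x\|.$$

Since $\Gamma$ is dense, we can let $x'\to x$. This gives $tm\le\frac34tm$, a contradiction. □

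Without paraconvexity the minimizers in Step 4 may lie too far apart. We then replace the minimization in $y$ by a linking argument in finitely many directions.

**Proposition 3.2.** *Let $h:H\to\mathbb R$ be Lipschitz on bounded sets with $\partial h$ expansive. For all $z\in H$ and $\varepsilon>0$ there is a sequence $(y_k,v_k)\in\partial h$ converging weakly to some $(y,v)$ with $\|v-z\|\le\varepsilon$. If $h$ satisfies* (W)*, then $R(\partial h)=H$.*

**Proof:** We may assume that $z=0$. Let $L>0$ be a Lipschitz constant of $h$ on $\overline B(0,1)$, and put

$$\kappa:=\frac{\varepsilon}{1+4L},\qquad R:=2+\frac{2L}\kappa.$$

For a finite-dimensional subspace $E\ne\{0\}$ with orthogonal projection $P_E$, define on $H\times E$

$$\Psi(x,w):=h(x)-h(x+w)-2L\|w\|^2.$$

Then $\Psi(x,0)=0$ for all $x$. Moreover, $\Psi(0,w)\le L$ for $\|w\|\le1$, and $\Psi(0,w)\le-L$ for $\|w\|=1$.

We claim that $\Psi$ has a subgradient of norm at most $\kappa$ at some point of the open ball $U$ of radius $R$ about $(0,0)$. Suppose not. At each point of $U$, the normalized subgradient of least norm has inner product greater than $\kappa$ with every subgradient. By upper semicontinuity of the Clarke directional derivative, the same vector has this property nearby. Gluing these vectors by a partition of unity, as in [5], gives a locally Lipschitz field $V$ on $U$ with

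$$\|V\|\le1,\qquad\langle\zeta,V(\xi)\rangle\ge\kappa\quad(\xi\in U,\ \zeta\in\partial\Psi(\xi)).$$

For $\|w\|\le1$, the flow $\Phi_s(0,w)$ of $-V$ exists for $0\le s\le2L/\kappa$, and $\Psi$ decreases along it at rate at least $\kappa$. Put

$$\sigma(w):=\Phi_{s(w)}(0,w),\qquad s(w):=\max\{0,\Psi(0,w)+L\}/\kappa.$$

Then $\sigma$ is continuous, $\Psi\circ\sigma\le-L$, and $\sigma(w)=(0,w)$ for $\|w\|=1$. By Brouwer's theorem the $E$-component of $\sigma$ vanishes somewhere. At that point $\Psi\circ\sigma=0$, a contradiction. This proves the claim.

By Clarke's sum and chain rules, the subgradient just found has the form

$$(u-v,\,-P_Ev-4Lw),\qquad u\in\partial h(x),\quad v\in\partial h(x+w).$$

Expansivity gives $\|w\|\le\|u-v\|\le\kappa$, and so $\|P_Ev\|\le(1+4L)\kappa=\varepsilon$. Also $\|x+w\|\le2R$, so the pair $(x+w,v)$ is bounded independently of $E$.

Start with any $E_1$. Let $(y_k,v_k)$ be the pair obtained for $E_k$, and put $E_{k+1}:=E_k+\mathbb Rv_k$. A subsequence converges weakly to some $(y,v)$. The vector $v$ lies in the closure of $\bigcup_jE_j$ and satisfies $\|P_{E_j}v\|\le\varepsilon$ for all $j$. Hence $\|v\|\le\varepsilon$.

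Under (W) we have $(y,v)\in\partial h$, so $R(\partial h)$ is dense. It is also closed, by expansivity and the closedness of the graph. □

**Theorem 3.3.** *Let $f$ satisfy* (P) *or* (W)*. If $\partial f$ is $\rho$-comonotone, then it is maximally $\rho$-comonotone, and $R(I+\gamma\partial f)=H$ for every $\gamma>|\rho|$.*

**Proof:** The function $h:=2rf+\frac12\|\cdot\|^2$ satisfies (P) or (W), and $\partial h=I+2r\partial f$ is expansive by Lemma 2.1(1). By Proposition 3.1 or 3.2 it is onto. Now apply Lemma 2.1(3), first with $2r$ and then with $\gamma$. □

Propositions 3.1 and 3.2 also give the following answer to Nirenberg's question for gradient maps.

**Corollary 3.4.** *Let $h\in C^1(H)$ have an expansive gradient. If $\nabla h$ is locally Hölder continuous with exponent greater than $1/2$, or weakly sequentially continuous, then $\nabla h$ is a homeomorphism of $H$ onto $H$.*

In contrast to Moreau's theorem, Theorem 3.3 does not extend to all lsc functions.

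**Theorem 3.5.** *For every $\rho<0$ there is a continuous $f:\mathbb R^2\to\mathbb R$, smooth outside a closed half-line, such that $\partial f$ is $\rho$-comonotone but not maximal. Moreover, the range condition $\overline{D(\partial f)}\subseteq R(I+\gamma\partial f)$ fails for every $\gamma>|\rho|$.*

**Proof:** Let

$$g(u):=u_2^2\,\frac{u_2^2-u_1^2}{u_1^2+u_2^2},\qquad g(0):=0,\qquad G:=\nabla g.$$

Since $g$ is homogeneous of degree 2 and smooth away from $0$, the map $G$ is Lipschitz, say with constant $\Lambda$. It vanishes on the line $u_2=0$. For $u=(s\tau,s)$ with $s>0$ one computes

$$G(u)=\frac{2s}{(1+\tau^2)^2}\big(-2\tau,\ 1+2\tau^2-\tau^4\big),\qquad\det DG(u)=-\frac{8(3\tau^4-2\tau^2+1)}{(1+\tau^2)^4}<0.$$

For $\tau>0$ we have $G_1<0$, and $G_2/|G_1|=\frac12(\tau^{-1}+2\tau-\tau^3)$ decreases strictly from $\infty$ to $-\infty$. The case $\tau<0$ is symmetric, and $G(0,s)=(0,2s)$. Hence $G$ is a diffeomorphism of $\{u_2>0\}$ onto

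$$\Omega:=\mathbb R^2\setminus\big(\{0\}\times(-\infty,0]\big).$$

The formula also shows that $\|G(u)\|/s$ lies between two positive constants.

Define $k$ on $\Omega$ by $k(G(u)):=\langle u,G(u)\rangle-g(u)$. This equals $g(u)$ by homogeneity, and $\nabla k=G^{-1}$ on $\Omega$. Put $k(0,\xi):=-\xi^2/4$ for $\xi\le0$. Since $|g(u)|\le s^2$, we have $k(x)=O(\|x\|^2)$. If $G(u)\to(0,\xi)$ with $\xi<0$, then $|\tau|\to\infty$, $s\to|\xi|/2$ and $g(u)\to-\xi^2/4$. So $k$ is continuous.

To compute $\partial k$ outside $\Omega$, recall that the Clarke subdifferential is the closed convex hull of the sum of the limiting and the singular subdifferentials [17, Theorem 3.57].

Let $\xi<0$. As $x_1\downarrow0$ we have $\partial_1k(x_1,\xi)=s\tau\to-\infty$, so $k$ has no Fréchet subgradient at $(0,\xi)$. Also $\|\nabla k(x)\|\to\infty$ as $x\to(0,\xi)$ in $\Omega$. The limiting subdifferential at $(0,\xi)$ is therefore empty, and so is $\partial k(0,\xi)$.

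At the origin, $k$ is differentiable with gradient $0$, and $G(u)\to0$ iff $s\to0$. So the limiting subdifferential there is $\mathbb R\times\{0\}$, and the singular one is contained in this line. Altogether,

$$\partial k=\{(G(u),u):u_2\ge0\}.$$

Thus $\partial(\Lambda k)$ is expansive, has dense domain, and has a closed half-plane as its range. By Lemma 2.1, $f:=\frac1{2r}\big(\Lambda k-\frac12\|\cdot\|^2\big)$ has the stated properties. □

**Remark 3.6.** The gradient structure is essential, even for linear maps. If $S$ is the right shift on $\ell^2$, then $A:=S-I$ is bounded, everywhere defined and $(-\frac12)$-comonotone, but $I+A$ is not onto.

The choice of subdifferential also matters. The limiting subdifferential of $h(x)=-|x|-x^2/2$ on $\mathbb R$ is expansive and has range $\mathbb R\setminus(-1,1)$.

**Remark 3.7.** For infinite-dimensional $H$ we do not know whether Theorem 3.3 holds for all locally Lipschitz, or even all $C^1$, functions. In particular, we do not claim that the exponent $1/2$ is optimal. For functions which are Lipschitz on bounded sets, Proposition 3.2 shows that $R(I+2r\partial f)$ is at least weakly dense.

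## 4 The PPA and the HPPA for comonotone subdifferentials

Maximality allows us to integrate $(+)$.

**Theorem 4.1.** *Let $f$ satisfy* (P)*. Then $\partial f$ is $\rho$-comonotone iff*

$$(*)\quad\forall(x,u),(y,v)\in\partial f\ \Big(f(y)\ge f(x)+\langle u,y-x\rangle+\frac\rho2\|u-v\|^2\Big).$$

**Proof:** Adding two instances of $(*)$ gives $(+)$.

Conversely, by Theorem 3.3 each $z\in H$ is uniquely of the form $x+2ru$ with $(x,u)\in\partial f$, and $x,u$ are Lipschitz in $z$. Put $F(z):=f(x)+r\|u\|^2$. For $z'=y+2rv$ tending to $z$, applying (1) in both directions gives

$$f(y)-f(x)=\langle u,y-x\rangle+o(\|z'-z\|).$$

Hence $F(z')-F(z)=\langle u,z'-z\rangle+o(\|z'-z\|)$, i.e. $\nabla F(z)=u$. By Lemma 2.1(2), $\nabla F$ is monotone and $(1/r)$-Lipschitz. So $F$ is convex and, by [2, Theorem 18.15],

$$F(z')\ge F(z)+\langle u,z'-z\rangle+\frac r2\|u-v\|^2\qquad(z,z'\in H).$$

Substituting the definitions of $F$, $z$ and $z'$ gives $(*)$. □

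**Remark 4.2.** Inequality $(*)$ says that the pairs $(x+ru,u)$, with values $f(x)+\frac r2\|u\|^2$, satisfy the subgradient inequality of convex analysis. These pairs form a maximally monotone operator by Theorem 3.3 and [3, Lemma 2.7]. Taking for $g$ the supremum of the corresponding affine functions, we see that a $\rho$-comonotone subdifferential with (P) has the form

$$\partial f=\{(y-ru,u):u\in\partial g(y)\}$$

with $g$ proper, convex and lsc.

**Theorem 4.3.** *Let $f$ satisfy* (P) *or* (W)*, and let $A:=\partial f$ be $\rho$-comonotone with $zer\,A\neq\emptyset$. Let $\gamma_n\ge\gamma>2|\rho|$ for all $n$, and let $x_0\in H$.*

1. *The* PPA *is well defined and converges weakly to a zero of $A$.*
2. *Let $a\in H$ and $(\beta_n)\subset(0,1]$ with $\beta_n\to0$ and $\sum\beta_n=\infty$. The* HPPA
$$x_{n+1}:=\beta_na+(1-\beta_n)J_{\gamma_nA}x_n$$
*is well defined and converges strongly to the zero of $A$ nearest to $a$.*
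3. *Suppose that $f$ satisfies* (P) *and $b\ge\|x_0-p\|$ for some $p\in zer\,A$. Then the residuals $u_n:=(x_n-x_{n+1})/\gamma_n\in\partial f(x_{n+1})$ of the* PPA *satisfy*
$$\|u_n\|\le\frac{\sqrt2\,b}{(\gamma-2|\rho|)\,n}\qquad(n\ge1).$$

**Proof:** By Theorem 3.3 the range conditions of [16] hold with $C=H$. So 1) and 2) are [16, Theorems 3.2 and 4.3], where for 1) we start at $x_1\in D(A)$.

3) Put $\theta:=\gamma-2r$ and $E_n:=f(x_{n+1})-f(p)+r\|u_n\|^2$. Applying $(*)$ to $(p,0)$ and $(x_{n+1},u_n)$ in both orders gives

$$E_n\ge0,\qquad\langle u_n,x_{n+1}-p\rangle\ge E_n-\tfrac32r\|u_n\|^2.$$

By $(+)$ we also have $\langle u_n,x_{n+1}-p\rangle\ge-r\|u_n\|^2$. Combining these two lower bounds with weights $\theta/\gamma$ and $1-\theta/\gamma$, we get

$$\begin{aligned}\|x_n-p\|^2-\|x_{n+1}-p\|^2&=2\gamma_n\langle u_n,x_{n+1}-p\rangle+\gamma_n^2\|u_n\|^2\\&\ge\frac{2\gamma_n\theta}{\gamma}E_n+\gamma_n\Big(\gamma_n-2r-\frac{r\theta}\gamma\Big)\|u_n\|^2\ge2\theta E_n.\end{aligned}$$

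Hence $\sum_nE_n\le b^2/(2\theta)$.

Now let $n\ge1$. Apply $(*)$ to $(x_{n+1},u_n)$ and $(x_n,u_{n-1})$, and use $\frac12\|u_n-u_{n-1}\|^2\le\|u_n\|^2+\|u_{n-1}\|^2$. This gives

$$E_{n-1}-E_n\ge\theta\|u_n\|^2.$$

In particular $(E_n)$ is nonincreasing, so $E_k\le b^2/(2\theta(k+1))$. Condition $(+)$ for the same two pairs reads

$$\gamma_n\big(\|u_n\|^2-\|u_{n-1}\|^2\big)\le(2r-\gamma_n)\|u_n-u_{n-1}\|^2,$$

so $(\|u_n\|)$ is nonincreasing as well. With $k:=\lfloor n/2\rfloor$ we conclude that

$$\theta(n-k)\|u_n\|^2\le E_k\le\frac{b^2}{2\theta(k+1)}.$$

The claim follows from $(n-k)(k+1)\ge n^2/4$. □

**Remark 4.4.** The number of steps which [16, Proposition 3.1] needs to reach $\|u_n\|<\varepsilon$ is of order $\varepsilon^{-2}$. For general operators this order cannot be improved, even in the monotone case [13]. The order $\varepsilon^{-1}$ is classical for convex functions (cf. [14]), and the proof of 3) follows the convex pattern. Theorems 3.3 and 4.1 make that pattern available for nonconvex $f$ with (P), although by Proposition 2.4 such an $f$ is unbounded below and no step of the algorithm solves a global proximal minimization problem.
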